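\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\def\FoR{\mbox{\textit{FoR}}}
\def\E{\mathbf E}
\def\P{\mathbf P}
\def\one{\mathbf 1}
\def\dist{\mathrm{dist}}
\def\Id{\mathrm{Id}}
\newenvironment{Proof}{\begin{proof}}{\ \nolinebreak\hfill$\Box$\end{proof}}

\begin{document}

\title{Reactive Learning with Experts:\\
The Minimax Regret for Every Lookahead\\ and Every Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a reactive environment, an expert's loss depends on how long ago we
imagine it to have taken control. External regret, policy regret,
discounted and finite-window regret, and the period-wise regret of Poland
and Hutter are all weighted sums of such comparisons. We determine the
minimax regret under bandit feedback for (a) every array of nonnegative
weights, (b) every bound on the environment's memory, which may vary in
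time or be absent, and (c) every horizon and number of experts. A single
scheme, which hands over control at independent random times, is optimal
in all cases. The bounds match up to a universal constant for unrestricted
memory, and up to one logarithm otherwise. The main step is a rigidity
lemma, which extracts such a restart schedule from an arbitrary
distribution over action sequences. For unrestricted environments, the
minimax regret is of the order of the $\ell_1$ distance of the weights
from rank one, plus an explicit exploration term. We also obtain a
necessary and sufficient condition for universal learning with countably
many experts.

\medskip\noindent
{\bf Keywords.} Expert advice, reactive environments, bandits, policy
regret, time consistency, lower bounds, universal learning.
\end{abstract}

\section{Introduction}

Worst-case guarantees for expert advice become hard to interpret when the
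environment reacts to the learner. Against tit for tat, a learner who
always defects has no regret in the usual sense, although an expert who
always cooperates would do much better \cite{Farias:03}. Poland and Hutter
\cite{Poland:05} dealt with this by letting a bandit algorithm follow each
chosen expert for a whole period, with periods of growing length. Their
guarantee holds in every environment and extends to a universal expert
class. However, it compares learner and expert only from the starting
points of the algorithm's own periods. This leaves open which comparisons
can be guaranteed at all, at what cost, and whether a different kind of
learner could guarantee more.

Several particular comparisons have been studied. Policy regret lets the
expert act from the beginning \cite{Merhav:02,Arora:12}. It is linear
against unrestricted adversaries, of order $T^{2/3}$ up to a logarithm for
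bounded memory \cite{Arora:12,Dekel:14}, and may conflict with external
regret \cite{Arora:18}; see \cite{Liu:26} for a recent variant in repeated
games. Zinkevich \cite{Zinkevich:05} defined response regret, which
accounts for the short-term consequences of a deviation, and gave
algorithms for it. In reinforcement learning one sums discounted value
gaps along the actual history \cite{Lattimore:11opt,Liu:20}. Elelimy et
al.\ \cite{Elelimy:25} proposed a finite-window version for arbitrary
environments and showed how to estimate it.

We treat all weightings of these comparisons at once. Let $\omega_{s,t}$
be the weight of the question ``what would the loss at time $t$ be, had
the expert taken over at time $s$?'' For every $\omega$, every memory
bound, and $n\geq2$ experts, we show that the minimax regret is given by
\[
 \Phi=\inf_{\lambda,L}\big\{D(\lambda)+V(\lambda,L)+nL\big\}.
\]
Here $\lambda$ is a schedule of independent restarts, $D$ is the mismatch
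between $\omega$ and the law of the most recent restart, and $V+nL$ is the
cost of exploring with periods of the resulting lengths. The formula is
exact up to a universal constant if memory is unrestricted. In general it
is exact up to a factor of order $\ln(2+A/\Phi)$, where $A$ is the total
weight, so it always decides whether sublinear regret is possible. Thus
the construction of \cite{Poland:05}, with randomized periods, loses
essentially nothing against any other way of learning.

The upper bound combines known tools: periods
\cite{Farias:03,Poland:05,Arora:12}, the bandit algorithm of Audibert and
Bubeck \cite{Audibert:09}, and resampling at independent random times,
which Xu, Dong and Van Roy \cite{Xu:24} used to obtain unbiased discounted
returns. Our main contribution is the lower bound. It must rule out
learners that have no periods, or whose switching times are correlated in
arbitrary ways. Its last step borrows the multi-scale random walk of
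Dekel, Ding, Koren and Peres \cite{Dekel:14}.

Section \ref{sec:algorithm} defines the problem and the algorithm. Section
\ref{sec:analysis} proves the matching bounds (Theorem \ref{th:main}).
Explicit rates and the criterion for universal learning follow in Section
\ref{sec:reactive}, and Section \ref{sec:discussion} discusses the limits
of the results.

\section{The master algorithm}\label{sec:algorithm}

\noindent\textbf{Setup.} At each time $t=1,\ldots,T$ the learner, or
\emph{master}, chooses an action $x_t$. The environment returns an
observation and a loss $\ell_t\in[0,1]$, whose distribution may depend on
$x_t$ and on the entire history. An \emph{expert} maps histories to
distributions over actions. For $s\leq t$, let $\ell^i_{s,t}$ be the
expected loss at time $t$, given the actual history before time $s$, if
expert $i$ acts from time $s$ on. All intervals of time are sets of
integers, and $\|\cdot\|$ is the $\ell_1$ norm. We write $X\lesssim Y$ if
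$X\leq CY$ for a universal constant $C$, and $X\asymp Y$ if this holds in
both directions.

\medskip\noindent\textbf{Lookahead.} A \emph{lookahead} is a nonzero array
$\omega=(\omega_{s,t})_{1\leq s\leq t\leq T}$ of nonnegative numbers. The
regret to expert $i$ is
\begin{equation}\label{eq:regret}
 R^i=\E\sum_{t=1}^T\sum_{s=1}^t\omega_{s,t}\,(\ell_t-\ell^i_{s,t}).
\end{equation}
The following are examples, the last two up to normalization and
truncation at $T$.
\begin{center}
\begin{tabular}{l@{\qquad}l}
$\omega_{s,t}$ & notion of regret\\\hline
$B_t\one_{s=t}$ & external regret with losses in $[0,B_t]$
 \cite{Auer:02,Poland:05}\\
$\one_{s=1}$ & policy regret \cite{Arora:12}\\
$\one_{s\text{ begins the period containing }t}$ & period-wise regret
 \cite{Poland:05}\\
$\gamma^{t-s}$ & summed discounted value gaps \cite{Lattimore:11opt,Liu:20}\\
$\gamma^{t-s}\one_{t-s<M}$ & external deviation regret \cite{Elelimy:25}
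\end{tabular}
\end{center}
The \emph{mass} of step $t$ is $\alpha_t=\sum_s\omega_{s,t}$. We put
$\alpha_{s:t}=\alpha_s+\ldots+\alpha_t$ and $A=\alpha_{1:T}$, and write
$\omega_{s,t}=\alpha_t\rho_t(s)$ with a probability vector $\rho_t$ on
$[1,t]$.

\medskip\noindent\textbf{Memory.} Fix a nondecreasing function $\tau$ with
$1\leq\tau(t)\leq t$, and call $W_t=[\tau(t),t]$ the \emph{window} at time
$t$. Expert $i$ \emph{recovers} if, for each $t$, all $\ell^i_{s,t}$ with
$s\leq\tau(t)$ equal one constant, whatever the history. For $\tau\equiv1$
this is no restriction. Memory $m$ corresponds to
$\tau(t)=\max\{1,t-m\}$. We denote by $\bar\rho_t$ the probability vector
on $W_t$ obtained from $\rho_t$ by moving all mass on $[1,\tau(t)]$ to
$\tau(t)$.

Our upper bound holds for arbitrary experts, in every environment in which
the expert under comparison recovers. The lower bound needs only a special
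case. A \emph{$\tau$-adversary} has actions $1,\ldots,n$, where expert $i$
always plays $i$, and losses $\ell_t=f_t(x_{\tau(t)},\ldots,x_t)$ given by
fixed functions $f_t$. The minimax regret is
\[
 R^*(\omega)=\inf_{\text{master}}\ \sup_{\tau\text{-adversary}}\
 \max_{i\leq n}R^i .
\]

\noindent\textbf{Restarts.} A \emph{schedule} is a vector
$\lambda\in[0,1]^T$ with $\lambda_1=1$. A restart occurs at time $t$ with
probability $\lambda_t$, independently of everything else. Let $\sigma_t$
be the last restart up to and including time $t$, and let
\[
 Q^\lambda(u,t)=\P(\sigma_t\leq u)=\prod_{s=u+1}^t(1-\lambda_s).
\]
For $I=[a,b]$, let $\kappa^\lambda_I$ be the law of $\max\{a,\sigma_b\}$.
It depends only on $\lambda_{a+1},\ldots,\lambda_b$. Every probability
vector $v$ on $I$ has this form: take $\lambda_s=v(s)/v([a,s])$, with any
value for $0/0$. For $L>0$ we define
\begin{gather}
 D(\lambda)=\sum_{t}\alpha_t\|\bar\rho_t-\kappa^\lambda_{W_t}\|,\qquad
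 V(\lambda,L)=\sum_t\alpha_t\,\E\min\Big\{1,\frac{\alpha_{\sigma_t:t}}L\Big\},
 \nonumber\\
 \Phi(\omega)=\inf_{\lambda,L}\big\{D(\lambda)+V(\lambda,L)+nL\big\}.
 \label{eq:phi}
\end{gather}
Note that $\max_t\alpha_t\leq\Phi(\omega)\leq3A$. We abbreviate
$\psi(B)=B\min\{1,B/L\}$.

The algorithm ``Follow or Restart'' (\FoR) is given in Fig.\
\ref{fig:for}. A \emph{period} runs from one restart until just before the
next. Its mass is the sum of $\alpha_t$ over its steps, and its loss is
the sum of $\alpha_t\ell_t$.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
set $Z=0\in\mathbb R^n$ and $\eta=1/(L\sqrt n)$\\
For $t=1,2,3,\ldots$\\
\hspace*{1.5em}With probability $\lambda_t$, restart:\\
\hspace*{3em}if a period of mass $\leq L$ and loss $Y$ has just ended,
 add $Y/p^I$ to $Z^I$\\
\hspace*{3em}let $p$ minimize $\eta\langle p,Z\rangle-2\sum_i\sqrt{p^i}$
 over all probability vectors\\
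\hspace*{3em}draw $I\sim p$\\
\hspace*{1.5em}follow expert $I$
\end{minipage}}
\caption{The algorithm \FoR\ with schedule $\lambda$ and scale $L$.}
\label{fig:for}
\end{center}
\end{figure}

\section{Analysis of the minimax regret}\label{sec:analysis}

Let $\lambda^\circ$ minimize $D$, and let $\omega^\circ$ be the lookahead
$\omega^\circ_{s,t}=\alpha_t\kappa^{\lambda^\circ}_{[1,t]}(s)$. It has the
same masses as $\omega$. We will close the following cycle of
inequalities, in which $\Lambda$ stands for a logarithmic factor:
\begin{equation}\label{eq:cycle}
 R^*(\omega)\lesssim\Phi(\omega)\leq D(\lambda^\circ)+\Phi(\omega^\circ)
 \lesssim D(\lambda^\circ)+\Lambda R^*(\omega^\circ)
 \lesssim\Lambda R^*(\omega).
\end{equation}
Lemma \ref{lem:upper} is the first link. Lemmas
\ref{lem:basic}--\ref{lem:mismatch} show that
$D(\lambda^\circ)\lesssim R^*(\omega)$, which gives the last link. Lemmas
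\ref{lem:epochs} and \ref{lem:hard} give the third.

\begin{lemma}\label{lem:upper} $\big[R^*\lesssim\Phi\big]$
Let \FoR\ be started at time $t_0$ with $\lambda_{t_0}=1$, after arbitrary
earlier play, and let expert $i$ recover. For each $t_1\in[t_0,T]$, the
terms of (\ref{eq:regret}) with $t\in[t_0,t_1]$ sum to at most
$\frac12D(\lambda)+2V(\lambda,L)+2nL$.
\end{lemma}

\begin{Proof}
We first recall the standard bound for the update rule, cf.\
\cite{Audibert:09}. Let $H(Z)$ be the minimum in Fig.\ \ref{fig:for}. The
minimizer $p$ is interior, so $\eta Z^k-1/\sqrt{p^k}$ does not depend on
$k$. Hence the objective at any probability vector $q$ equals
$H(Z)+\sum_k(\sqrt{q^k}-\sqrt{p^k})^2/\sqrt{p^k}$. For a vector $z\geq0$,
minimizing over each $q^k$ separately gives
\[
 H(Z+z)-H(Z)\geq\sum_k\frac{\eta p^kz^k}{1+\eta z^k\sqrt{p^k}}
 \geq\eta\langle p,z\rangle-\eta^2\sum_k(p^k)^{3/2}(z^k)^2 .
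\]
Since $H(0)=-2\sqrt n$ and $H(Z)\leq\eta Z^i$, successive increments $z_j$
satisfy
\begin{equation}\label{eq:inf}
 \sum_j\big(\langle p_j,z_j\rangle-z^i_j\big)\leq\frac{2\sqrt n}\eta
 +\eta\sum_j\sum_k(p^k_j)^{3/2}(z^k_j)^2 .
\end{equation}

Now condition on all restart times, and cut the last period at $t_1$. Let
period $j$ have start $s_j$, mass $B_j$, loss $Y_j\in[0,B_j]$ and expert
$I_j$. Given the past and $I_j=i$, the mean of $Y_j$ is
$y_j=\sum_t\alpha_t\ell^i_{s_j,t}$, summed over the period. If
$B_j\leq L$, then $z^k_j=\one_{I_j=k}Y_j/p^k_j$. Thus
$\langle p_j,z_j\rangle=Y_j$ and $\E z^i_j=\E y_j$, and the sum over $k$
in (\ref{eq:inf}) has mean at most $B_j^2\sqrt n$. If $B_j>L$, we use
$Y_j-y_j\leq B_j$. Together,
\[
 \E\sum_j(Y_j-y_j)\leq2nL+\sum_j\psi(B_j).
\]
Moreover,
$\psi(B_j)\leq2\int_0^{B_j}\min\{1,u/L\}\,du
\leq2\sum_t\alpha_t\min\{1,\alpha_{s_j:t}/L\}$.

Next average over the restart times. The event $\{\sigma_t=s\}$ depends
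only on the coins at times $s,\ldots,t$, so it is independent of
$\ell^i_{s,t}$. Therefore
\[
 \sum_{t=t_0}^{t_1}\alpha_t\Big(\E\ell_t-\sum_s\P(\sigma_t=s)\,
 \E\ell^i_{s,t}\Big)\leq2nL+2V(\lambda,L).
\]
The function $s\mapsto\E\ell^i_{s,t}$ has values in $[0,1]$ and is
constant for $s\leq\tau(t)$. Replacing the law of $\sigma_t$ by $\rho_t$
thus costs at most $\frac12\alpha_t\|\bar\rho_t-\kappa^\lambda_{W_t}\|$ at
step $t$.
\end{Proof}

The mismatch $D$ might look like an artifact of this algorithm. A small
example shows that it is a real cost. Take two actions and
$\omega_{t,t}=\omega_{t-1,t}=\frac12$. Put
$\chi_t=\one_{x_t\neq x_{t-1}}$ and $\ell_t=(2+\chi_t-2\chi_{t-1})/3$.
Averaged over the two experts, the regret at a step $t\geq3$ is
$\frac1{12}+\frac13(\chi_t-\chi_{t-1})$. So \emph{every} action sequence
has regret at least $T/12-O(1)$ to one of them.

To find such an environment in general, we study an arbitrary random
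string $X\in\{1,2\}^T$ with law $\mu$. For $I=[a,b]$, let $\mu_I$ be the
law of $(X_a,\ldots,X_b)$. For $s\in I$, let $\mu^s_I$ be its law after
all positions $s,\ldots,b$ have been overwritten with one independent fair
letter. The \emph{defect} of a probability vector $v$ on $I$ is
\[
 d_I(v)=\Big\|\mu_I-\sum_{s\in I}v(s)\mu^s_I\Big\|\in[0,2].
\]
We write $d_I(\lambda)=d_I(\kappa^\lambda_I)$, $d^*_I=\min_vd_I(v)$, and
$\dist_I(\lambda,\lambda')=\|\kappa^\lambda_I-\kappa^{\lambda'}_I\|$. All
three vanish if $I$ is a single point.

\begin{lemma}\label{lem:basic}
Let $I=[a,b]$, $[a',b']\subseteq I$ and $u\in I$. Then
\begin{align*}
 (i)\quad&Q^\lambda(b',b)\,d_{[a',b']}(\lambda)\leq d_I(\lambda),\\
 (ii)\quad&d_I(\lambda)\leq d_I(\lambda')+\dist_I(\lambda,\lambda'),\\
 (iii)\quad&\dist_I(\lambda,\lambda')\leq\dist_{[u,b]}(\lambda,\lambda')
 +\min\{Q^\lambda(u,b),Q^{\lambda'}(u,b)\}\,\dist_{[a,u]}(\lambda,\lambda').
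\end{align*}
\end{lemma}

\begin{Proof}
For $(i)$, take marginals on $I'=[a',b']$, which does not increase the
norm. The marginal of $\mu^s_I$ is $\mu_{I'}^{\max\{s,a'\}}$ if $s\leq b'$
and $\mu_{I'}$ otherwise. Part $(ii)$ is the triangle inequality. For
$(iii)$, note that $\kappa^\lambda_I$ equals
$Q^\lambda(u,b)\kappa^\lambda_{[a,u]}$ on $[a,u]$ and
$\kappa^\lambda_{[u,b]}$ on $(u,b]$, and that
$\kappa^\lambda_{[u,b]}(u)=Q^\lambda(u,b)$. Now use
$\|Qv-Q'v'\|\leq|Q-Q'|+\min\{Q,Q'\}\|v-v'\|$ for probability vectors
$v,v'$.
\end{Proof}

The next lemma says that the string determines any vector of small defect.
This is not obvious, since half of the overwrites continue the previous
letter and leave no visible switch. It is essential that the constant does
not depend on the length of $I$.

\begin{lemma}\label{lem:unique}
All probability vectors $v,v'$ on $I=[a,b]$ satisfy
$\|v-v'\|\leq32\,(d_I(v)+d_I(v'))$.
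\end{lemma}

\begin{Proof}
Fix $\delta>d_I(v)+d_I(v')$ and put $z=v-v'$. We show
$\|z\|\leq32\delta$, and may assume $\delta\leq\frac14$. For $u\in I$, let
$\pi_u\in\mathbb R^I$ be the law of the starting position of the last
constant run in $(X_a,\ldots,X_u)$. Define a linear map $P$ on the unit
vectors by $Pe_a=e_a$ and $Pe_s=\pi_{s-1}$ for $s>a$. It does not increase
$\ell_1$ norms. Under $\mu^s_{[a,u]}$, the start of the last run has law
$\frac12(e_s+Pe_s)$. Hence every probability vector $y$ on $[a,u]$
satisfies
\begin{equation}\label{eq:run}
 \big\|\pi_u-\tfrac12(\Id+P)y\big\|\leq d_{[a,u]}(y).
\end{equation}
In particular, $\|(\Id+P)z\|\leq2\delta$.

Let $w=\frac12(v+v')$, so that $d_I(w)\leq\delta/2$. Let $s^*$ be the
first position with $w([a,s^*])\geq4\delta$. For $s>s^*$, let $y$ be $w$
conditioned on $[a,s-1]$. Lemma \ref{lem:basic}$(i)$ gives
$d_{[a,s-1]}(y)\leq\frac18$. Applying $\Id-P$ inside (\ref{eq:run}), we
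get
\[
 \|(P-P^2)e_s\|=\|(\Id-P)\pi_{s-1}\|
 \leq\tfrac12\|(\Id-P^2)y\|+\tfrac14\leq\tfrac54 .
\]
For $s\leq s^*$ this norm is at most $2$. We also have
$\sum_{s<s^*}|z(s)|\leq8\delta$, and $|z(s^*)|\leq\frac12\|z\|$ because
the entries of $z$ sum to zero. The identity
$2z=(2\,\Id-P)(\Id+P)z-(P-P^2)z$ now yields
\[
 2\|z\|\leq6\delta+\tfrac54\|z\|+\tfrac34\big(8\delta+\tfrac12\|z\|\big)
 =12\delta+\tfrac{13}8\|z\|,
\]
which is the claim.
\end{Proof}

We say that $\lambda$ \emph{fits} $I$ if $d_I(\lambda)\lesssim d^*_I$. Our
aim is one schedule that fits all windows. The next lemma joins two
intervals. It enlarges the implicit constant, so we will apply it only a
bounded number of times for each window.

\begin{lemma}\label{lem:join}
For $I=[a,b]$, $u\in I$ and every $\lambda$,
\begin{align}
 d_I(\lambda)&\leq65\,d^*_I+32\,d_{[u,b]}(\lambda)
 +32\,Q^\lambda(u,b)\,d_{[a,u]}(\lambda),\label{eq:join1}\\
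 Q^\lambda(u,b)\,d^*_{[a,u]}&\leq33\,d^*_I+32\,d_{[u,b]}(\lambda).
 \label{eq:join2}
\end{align}
Hence, if $\lambda$ fits $[a,u]$ and $d_{[u,b]}(\lambda)\lesssim d^*_I$,
then $\lambda$ fits $I$. In particular, this holds if $\lambda$ fits both
$[a,u]$ and $[u,b]$.
\end{lemma}

\begin{Proof}
Let $\lambda^*$ minimize $d_I$, and put $Q=Q^\lambda(u,b)$ and
$Q^*=Q^{\lambda^*}(u,b)$. By Lemma \ref{lem:basic}$(i)$, both
$d_{[u,b]}(\lambda^*)$ and $Q^*d_{[a,u]}(\lambda^*)$ are at most $d^*_I$.
Lemma \ref{lem:unique} gives
\begin{align*}
 2|Q-Q^*|\leq\dist_{[u,b]}(\lambda,\lambda^*)
 &\leq32\big(d_{[u,b]}(\lambda)+d^*_I\big),\\
 \min\{Q,Q^*\}\,\dist_{[a,u]}(\lambda,\lambda^*)
 &\leq32\big(Q\,d_{[a,u]}(\lambda)+d^*_I\big).
\end{align*}
With Lemma \ref{lem:basic}$(ii)$ and $(iii)$, this proves
(\ref{eq:join1}). For (\ref{eq:join2}), use
$Qd^*_{[a,u]}\leq Q^*d^*_{[a,u]}+2|Q-Q^*|$. The last assertion uses
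$d^*_{[u,b]}\leq d^*_I$.
\end{Proof}

\begin{lemma}\label{lem:ends}
For each interval $[a,b]$, some schedule fits all its prefixes $[a,u]$ and
all its suffixes $[u,b]$.
\end{lemma}

\begin{Proof}
Assume $a<b$. We first treat prefixes alone. Start with $u_0=b$. Given
$u_k$, let $\lambda^k$ attain $\delta_k=d^*_{[a,u_k]}$, and stop if
$u_k=a$. Otherwise let $u_{k+1}$ be the largest $u\in[a,u_k)$ with
\[
 Q^{\lambda^k}(u,u_k)\,d^*_{[a,u]}\leq\delta_k/2 ;
\]
the point $u=a$ qualifies. Put $q_k=Q^{\lambda^k}(u_{k+1},u_k)$, and let
$\lambda'$ agree with $\lambda^k$ on $(u_{k+1},u_k]$ for each $k$. By
Lemmas \ref{lem:basic} and \ref{lem:unique}, the distances
$\Delta_k=\dist_{[a,u_k]}(\lambda',\lambda^k)$ satisfy
\begin{equation}\label{eq:recursion}
 \Delta_k\leq q_k\,\dist_{[a,u_{k+1}]}(\lambda',\lambda^k)
 \leq q_k(\Delta_{k+1}+32\,\delta_{k+1})+32\,\delta_k .
\end{equation}
The last $\Delta_k$ is zero, and $q_k\delta_{k+1}\leq\delta_k/2$. Backward
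induction gives $\Delta_k\leq96\,\delta_k$, and so
$d_{[a,u_k]}(\lambda')\leq97\,\delta_k$. For $u_{k+1}<u<u_k$, Lemma
\ref{lem:basic}$(i)$ and the choice of $u_{k+1}$ imply
\[
 Q^{\lambda'}(u,u_k)\,d_{[a,u]}(\lambda')\leq97\,\delta_k
 <194\,Q^{\lambda'}(u,u_k)\,d^*_{[a,u]} .
\]
Thus $\lambda'$ fits all prefixes with constant $194$.

Suffixes are treated in the opposite direction. Start with $u_0=a$, let
$\lambda^k$ attain $\delta_k=d^*_{[u_k,b]}$, and let $u_{k+1}$ be the
smallest $u\in(u_k,b]$ with $d^*_{[u,b]}\leq\delta_k/2$. Let $\lambda''$
agree with $\lambda^k$ on $(u_k,u_{k+1}]$. Then
$\Delta_k=\dist_{[u_k,b]}(\lambda'',\lambda^k)$ obeys the final bound in
(\ref{eq:recursion}) with $q_k=1$. As before, $\lambda''$ fits all
suffixes with constant $194$.

It remains to combine the two. Put $K=64\cdot194$ and
$Q(u)=Q^{\lambda''}(u,b)$. Let $c$ be the largest $u\in[a,b)$ with
\begin{equation}\label{eq:cut}
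 Q(u)\,d^*_{[a,u]}\leq K\,d^*_{[u,b]} ;
\end{equation}
again $u=a$ qualifies. Let $\lambda$ agree with $\lambda'$ on $(a,c]$ and
with $\lambda''$ on $(c+1,b]$, and choose $\lambda_{c+1}$ to minimize
$d_{[c,c+1]}$. By Lemma \ref{lem:join}, $\lambda$ fits $[a,u]$ for
$u\leq c+1$ and $[u,b]$ for $u\geq c$.

Consider a suffix $[u,b]$ with $u<c$. Both $\lambda$ and $\lambda''$ fit
$[c,b]$, so Lemma \ref{lem:unique} gives
$|Q^\lambda(c,b)-Q(c)|\lesssim d^*_{[c,b]}$. Also
$d_{[u,c]}(\lambda)\leq d_{[a,c]}(\lambda)\lesssim d^*_{[a,c]}\leq2$. With
(\ref{eq:cut}) we obtain
\[
 Q^\lambda(c,b)\,d_{[u,c]}(\lambda)\lesssim d^*_{[c,b]}\leq d^*_{[u,b]} .
\]
Hence (\ref{eq:join1}), applied to $[u,b]$ cut at $c$, shows that
$\lambda$ fits $[u,b]$.

Finally, consider a prefix $[a,u]$ with $u>c+1$. Then (\ref{eq:cut}) fails
at $c+1$, and in particular $Q(u)\geq Q(c+1)>0$. By Lemma
\ref{lem:basic}$(i)$ and (\ref{eq:join2}),
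\begin{align*}
 d_{[c+1,u]}(\lambda)\leq\frac{194\,d^*_{[c+1,b]}}{Q(u)}
 &\leq\tfrac1{64}\,Q^\lambda(c+1,u)\,d^*_{[a,c+1]}\\
 &\leq\tfrac{33}{64}\,d^*_{[a,u]}+\tfrac12\,d_{[c+1,u]}(\lambda).
\end{align*}
So $d_{[c+1,u]}(\lambda)\lesssim d^*_{[a,u]}$, and $\lambda$ fits $[a,u]$
by Lemma \ref{lem:join}.
\end{Proof}

\begin{lemma}\label{lem:rigid} {\upshape[Rigidity]}
For every $\mu$ and $\tau$ there is a schedule $\lambda$ such that
$\|v-\kappa^\lambda_{W_t}\|\lesssim d_{W_t}(v)$ for all $t$ and all
probability vectors $v$ on $W_t$.
\end{lemma}

\begin{Proof}
Put $\beta_0=1$. While $\beta_k<T$, let $\beta_{k+1}$ be the first $t$
with $\tau(t)>\beta_k$, or $T$ if there is none. Define $\lambda$ on
$(\beta_k,\beta_{k+1}]$ by applying Lemma \ref{lem:ends} to
$I_k=[\beta_k,\beta_{k+1}]$. Let $t\in(\beta_k,\beta_{k+1}]$. If
$\tau(t)>\beta_k$, then $t=\beta_{k+1}$ and $W_t$ is a suffix of $I_k$. If
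$\tau(t)=\beta_k$, then $W_t$ is a prefix of $I_k$. Otherwise $k\geq1$ and
$\tau(t)\geq\tau(\beta_k)>\beta_{k-1}$. Then $W_t$ is a suffix of
$I_{k-1}$ joined to a prefix of $I_k$, and Lemma \ref{lem:join} applies.
In each case $\lambda$ fits $W_t$, and Lemma \ref{lem:unique} gives the
assertion.
\end{Proof}

\begin{lemma}\label{lem:mismatch}
$\big[D(\lambda^\circ)\lesssim R^*(\omega)\big]$
There is a single $\tau$-adversary against which every master has
$\max\{R^1,R^2\}\gtrsim D(\lambda^\circ)$.
\end{lemma}

\begin{Proof}
Consider adversaries that treat all actions above $2$ as action $2$. They
are given by functions $f_t:\{1,2\}^{W_t}\to[0,1]$. Against such an
adversary, a master generates some law $\mu$ on $\{1,2\}^T$, and
\[
 \frac{R^1+R^2}2=\sum_t\alpha_t\Big\langle f_t,\
 \mu_{W_t}-\sum_s\bar\rho_t(s)\mu^s_{W_t}\Big\rangle .
\]
For any fixed $\mu$, the maximum of the right side over $f$ is
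$\frac12\sum_t\alpha_td_{W_t}(\bar\rho_t)$. By Lemma \ref{lem:rigid}, this
is at least $c\,D(\lambda^\circ)$ for a universal $c>0$. The right side is
bilinear in $(f,\mu)$, and both range over compact convex sets of finite
dimension. By the minimax theorem, a single $f$ achieves
$c\,D(\lambda^\circ)$ against all $\mu$.
\end{Proof}

We turn to the lookahead $\omega^\circ$. If memory is limited, a master
may restart more often than $\lambda^\circ$ prescribes and pay for this
with some mismatch. We must show that no master trades these costs off
much better than (\ref{eq:phi}) does.

Write $\Phi^\circ=\Phi(\omega^\circ)$, which lies in $(0,A]$, and fix
$L=\Phi^\circ/(23n)$. A change of action between times $s-1$ and $s$ is
visible at the times
\[
 U_s=\{t:\tau(t)<s\leq t\},\qquad\text{of total mass }\
 k_s=\sum_{t\in U_s}\alpha_t .
\]
Call $[a,b]$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
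 Q^{\lambda^\circ}(a,b)\geq\tfrac12\qquad\text{and}\qquad
 k_s\geq\psi(\alpha_{a:b})\ \text{ whenever }a<s\leq\tau(b).
\end{equation}
Single points are admissible. Going from left to right, split $[1,T]$ into
longest admissible intervals, called \emph{epochs}. For an epoch $E$, let
$B_E$ be its mass and $\psi_E=\psi(B_E)$.

\begin{lemma}\label{lem:epochs}
The sum $\Psi=\sum_E\psi_E$ is at least $2nL$.
\end{lemma}

\begin{Proof}
We build a schedule $\lambda$ from $\lambda^\circ$. Let $E=[a,b]$ be
followed by the epoch $E'$. Then $[a,b+1]$ is not admissible. So either
$Q^{\lambda^\circ}(a,b+1)<\frac12$, or some $s\in(a,b+1]$ has
\[
 k_s<\psi(B_E+B_{E'})\leq2(\psi_E+\psi_{E'}).
\]
In the second case, set $\lambda_s=1$ for one such $s$. This affects
$\kappa_{W_t}$ only for $t\in U_s$. Hence the mismatch between $\lambda$
and $\omega^\circ$ is at most $8\Psi$.

Under $\lambda$, each of these intervals $(a,b+1]$ contains a restart with
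probability at least $\frac12$. For $j\geq1$, the interval $[\sigma_t,t]$
therefore meets the $j$th epoch before that of $t$ with probability at
most $2^{1-j}$. Denote the $j$th epoch before $E$ by $E-j$. The
rearrangement inequality gives $\sum_EB_E\min\{1,B_{E-j}/L\}\leq\Psi$, and
so $V(\lambda,L)\leq(1+\sum_{j\geq1}2^{1-j})\Psi=3\Psi$. Thus
$23nL=\Phi^\circ\leq11\Psi+nL$.
\end{Proof}

\begin{lemma}\label{lem:hard}
$\big[\Phi(\omega^\circ)\lesssim\Lambda R^*(\omega^\circ)\big]$
We have $\Phi^\circ\lesssim\ln(2+A/\Phi^\circ)\,R^*(\omega^\circ)$. If
$\tau\equiv1$, then $\Phi^\circ\lesssim R^*(\omega^\circ)$.
\end{lemma}

\begin{Proof}
We hide a good action in noise, and charge for switches in proportion to
the information they can reveal.

\emph{Cells.} Put $r=A/(nL)\geq1$ and call $E$ \emph{heavy} if
$B_E\geq L/r$. The other epochs contribute at most $A/r=nL$ to $\Psi$. We
set all their losses to zero, and from now on sum over heavy epochs only.
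By Lemma \ref{lem:epochs}, there is $\zeta\in(0,1]$ with
$\sum_E\zeta\psi_E=nL$. The numbers $z_E=\zeta\min\{1,B_E/L\}$ satisfy
\begin{equation}\label{eq:z}
 \sum_EB_Ez_E=nL\qquad\text{and}\qquad z_E^2\leq\zeta\psi_E/L .
\end{equation}
Split a heavy epoch $E=[a,b]$ into \emph{cells} with starting points
$c_1<\ldots<c_J$, where $c_1=a$ and $c_{j+1}$ is the first $t\in E$ with
$\tau(t)>c_j$. Then $c_j\in W_t$ for each $t$ in cell $j$. For $j<J$, the
point $s=c_j+1$ satisfies $s\leq\tau(b)$, and $U_s$ lies in cell $j$. By
(\ref{eq:admissible}), this cell has mass at least $\psi_E\geq B_E/r$.
Hence $J\leq1+r$. Let $h$ be the maximum of $1+\lfloor\log_2J\rfloor$ over
the heavy epochs. Then $h\lesssim\ln(2+A/\Phi^\circ)$, and $h=1$ if
$\tau\equiv1$.

\emph{Noise.} Following \cite{Dekel:14}, let $p(j)$ be $j$ with its lowest
nonzero binary digit cleared. Independently in each heavy epoch, put
$G_0=0$ and $G_j=G_{p(j)}+\xi_j$ for $j\leq J$. The $\xi_j$ are
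independent centered Gaussians of variance $1/(128h)$. Each $G_j$ is a sum
of at most $h$ of them, so $\P(|G_j|>\frac14)\leq\frac18$. Intervals
$(p(j),j]$ of equal length are disjoint, and there are at most $h$
lengths. So every index lies in at most $h$ of these intervals.

\emph{Charges.} For $s\in(a,b]$, put $\varphi_s=\psi_E/k_s\leq1$ if
$s\leq\tau(b)$, and $\varphi_s=0$ otherwise. In the first case
$U_s\subseteq E$. For $t\in E$, let
\[
 g_t(x)=\max\big\{\varphi_s:\ \max\{a,\tau(t)\}<s\leq t,\
 x_s\neq x_{s-1}\big\},
\]
where an empty maximum is zero. Let $N_E$ count the $j<J$ with
$x_{c_j}\neq x_{c_{j+1}}$. Each such $j\leq J-2$ yields a switch at some
$s\in(c_j,c_{j+1}]$. Then $s\leq\tau(b)$, the set $U_s$ lies in cells $j$
and $j+1$, and $\sum_{t\in U_s}\alpha_tg_t(x)\geq\psi_E$. Therefore
$\sum_{t\in E}\alpha_tg_t(x)\geq\frac12\psi_E(N_E-1)^+$.

Let $x^s$ be the sequence in which some fixed expert takes over at time
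$s$. If $s\leq a$, then $g_t(x^s)=0$, and these $s$ carry at least half of
the mass of step $t$. If $s\in(a,t]$, then
$g_t(x^s)\leq g_t(x)+\varphi_s\one_{t\in U_s}$ and
$\omega^\circ_{s,t}\leq\alpha_t\lambda^\circ_s$. By
(\ref{eq:admissible}), $\sum_{s\in(a,b]}\lambda^\circ_s\leq\ln2<1$. So,
for every $x$ and every expert,
\begin{equation}\label{eq:charge}
 \sum_{t\in E}\sum_{s\leq t}\omega^\circ_{s,t}\big(g_t(x)-g_t(x^s)\big)
 \geq\psi_E\big(\tfrac14(N_E-1)^+-1\big).
\end{equation}

\emph{Environments.} Put $\theta=1/(200h)$ and $\theta'=\theta/32$. In
environment $i\in\{0,\ldots,n\}$, the loss at a time $t$ in cell $j$ of
$E$ is
\[
 f_t(x)=\tfrac12\,\mathrm{clip}\big(\tfrac12+Y_j\big)+\theta'\zeta g_t(x),
 \qquad Y_j=G_j-\theta z_E\one_{x_{c_j}=i},
\]
where clip truncates to $[0,1]$. Each realization of the noise gives a
$\tau$-adversary. Fix a master, and let $R$ be its worst-case regret for
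$\omega^\circ$. We claim that $R\geq\theta'nL$, which proves the lemma.
Suppose that $R<\theta'nL$.

In environment $0$, only the charges cause regret. Summing
(\ref{eq:charge}) over epochs gives
$\theta'\sum_E\zeta\psi_E(\E_0N_E-5)/4\leq R$, and so
\begin{equation}\label{eq:few}
 \sum_E\zeta\psi_E\,\E_0N_E\leq9nL .
\end{equation}

Let $\P_i$ be the joint law of the actions and all the $Y_j$ in
environment $i$. The observed losses are functions of these variables, and
the functions do not depend on $i$. Given the past and $x_{c_j}$, the
increment $Y_j-Y_{p(j)}$ is Gaussian with variance $1/(128h)$ and mean
$-\theta z_E(\one_{x_{c_j}=i}-\one_{x_{c_{p(j)}}=i})$. The second
indicator is read as zero if $p(j)=0$. Summed over $i\geq1$, the squared
difference of the indicators is $1$ if $p(j)=0$. Otherwise it is $2$ if
the two actions differ and $0$ if they agree. Its sum over $j$ is thus at
most $h(1+2N_E)$. The chain rule, (\ref{eq:z}) and (\ref{eq:few}) give
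\[
 \frac1n\sum_{i=1}^n\mathrm{KL}(\P_0\|\P_i)
 \leq\frac{64\theta^2h^2}n\sum_Ez_E^2(1+2\E_0N_E)
 \leq64\cdot19\,\theta^2h^2<\frac1{32}.
\]
By Pinsker's and Jensen's inequalities, every cell satisfies
$\frac1n\sum_{i\geq1}\P_i(x_{c_j}=i)\leq\frac1n+\frac18\leq\frac58$.

Now draw $i$ uniformly from $\{1,\ldots,n\}$, and consider the regret to
expert $i$ in environment $i$. The first term of $f_t$ never contributes
negatively. With probability at least $\frac14$, we have $x_{c_j}\neq i$
and $|G_j|\leq\frac14$. In this case, each takeover at a time $s\leq a$
lowers the first term by $\theta z_E/2$ throughout cell $j$. By
(\ref{eq:charge}), the charges contribute at least $-\theta'nL$ in total.
Hence
\[
 R\geq\frac14\sum_E\frac{B_E}2\cdot\frac{\theta z_E}2-\theta'nL=\theta'nL,
\]
a contradiction.
\end{Proof}

All links of (\ref{eq:cycle}) are now in place.

\begin{theorem}\label{th:main}
{\upshape[Minimax regret for every lookahead and memory]}
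There is a universal constant $c>0$ such that, for all $T\geq1$, $n\geq2$,
$\omega$ and $\tau$,
\[
 \frac{c\,\Phi(\omega)}{\ln\big(2+A/\Phi(\omega)\big)}
 \ \leq\ R^*(\omega)\ \leq\ 2\,\Phi(\omega).
\]
If $\tau\equiv1$, the lower bound holds without the logarithm. \FoR\ comes
arbitrarily close to the upper bound for any $n$ experts, in every
environment, and with respect to every expert that recovers.
\end{theorem}

\begin{Proof}
The upper bound is Lemma \ref{lem:upper}. If
$D(\lambda^\circ)\geq\Phi(\omega)/2$, the lower bound follows from Lemma
\ref{lem:mismatch}. Otherwise, the triangle inequality gives
$\Phi^\circ\geq\Phi(\omega)-D(\lambda^\circ)\geq\Phi(\omega)/2$. Against a
$\tau$-adversary, the regrets for $\omega$ and $\omega^\circ$ differ by at
most $\frac12D(\lambda^\circ)$. By Lemma \ref{lem:mismatch} again,
$R^*(\omega^\circ)\leq R^*(\omega)+\frac12D(\lambda^\circ)\lesssim
R^*(\omega)$. Now apply Lemma \ref{lem:hard}.
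\end{Proof}

\section{Reactive environments and universal learning}\label{sec:reactive}

We first consider environments without any restriction, as in
\cite{Poland:05}. Here the optimization over schedules can be removed.

\begin{corollary}\label{cor:rank}
If $\tau\equiv1$, then
\[
 R^*(\omega)\asymp\inf_{a,b\in\mathbb R_{\geq0}^T}\sum_{s\leq t}
 |\omega_{s,t}-a_sb_t|\ +\
 \inf_{L>0}\Big\{nL+\sum_{s\leq t}\omega_{s,t}
 \min\Big\{1,\frac{\alpha_{s:t}}L\Big\}\Big\}.
\]
\end{corollary}

\begin{Proof}
Call the two terms $\Delta$ and $S$. The sum inside $S$ differs from
$V(\lambda,L)$ by at most $\frac12D(\lambda)$. Hence
$\Phi(\omega)\asymp D(\lambda^\circ)+S$, and it suffices to show
$\Delta\leq D(\lambda^\circ)\leq2\Delta$.

If $\lambda_t<1$ for all $t\geq2$, then
$\alpha_t\kappa^\lambda_{[1,t]}(s)$ is the product of
$a_s=\lambda_s/Q^\lambda(1,s)$ and $b_t=\alpha_tQ^\lambda(1,t)$. By
continuity, $\Delta\leq D(\lambda^\circ)$. Conversely, we may assume that
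all $a_s$ are positive, and put $\lambda_s=a_s/(a_1+\ldots+a_s)$. Then
$(a_sb_t)_{s\leq t}$ is a multiple of $\kappa^\lambda_{[1,t]}$. Rescaling
it to total mass $\alpha_t$ at most doubles its distance from
$\alpha_t\rho_t$. Thus $D(\lambda^\circ)\leq2\Delta$.
\end{Proof}

Read $(\omega_{s,t})_{t\geq s}$ as the discount vector used at time $s$.
Lattimore and Hutter \cite[Thm.\ 13]{Lattimore:11time} showed that a
planner is time-consistent if and only if each of these vectors is
proportional to the first one on their common range. These are arrays of
the form $a_sb_t$. The first term in Corollary \ref{cor:rank} is therefore
the distance from time consistency. By Lemma \ref{lem:mismatch}, it must
be paid even by a master that knows the environment.

This term vanishes for period-wise regret. With period lengths $B_j$ we
get $R^*\asymp\inf_L\{nL+\sum_j\psi(B_j)\}$. For the lengths
$B_j=\lfloor j^{1/16}\rfloor$ of \cite{Poland:05}, this is of order
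$\min\{T,\sqrt n\,T^{9/17}\}$. The bound proved there for a uniform prior
is $O(n^{22}+T^{9/10}\ln n)$.

With bounded memory, mismatch and exploration interact. We illustrate this
with two lookaheads of horizon $M$ and masses $\alpha_t=1$. For $s\geq2$,
the \emph{geometric} one has $\rho_t(s)=\frac1M(1-\frac1M)^{t-s}$, and the
\emph{sliding} one has $\rho_t(s)=\frac1M\one_{t-s<M}$. Both put the
remaining mass on $s=1$.

\begin{corollary}\label{cor:rates}
Let $m,M\geq2$ be integers, $\tau(t)=\max\{1,t-m\}$ and $T\geq2M$. Put
$F=\min\{T,\sqrt{nMT},(nmT^2)^{1/3}\}$. Then
\[
 \Phi\asymp F\quad\text{(geometric)},\qquad
 \Phi\asymp F+T\min\Big\{1,\frac{m^2}{M^2}\Big\}\quad\text{(sliding)}.
\]
These are the minimax regrets up to a factor $O(\ln T)$.
\end{corollary}

\begin{Proof}
For the upper bounds, let $\lambda_t=1/B$ for $t\geq2$. Then
$\inf_L\{V(\lambda,L)+nL\}\leq2\sqrt{nBT}$. With $B=M$, the mismatch is
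zero in the geometric case and $\lesssim T\min\{1,m^2/M^2\}$ in the
sliding case, because $1-(1-1/M)^j\leq j/M$. With $1\leq B\leq M$, both
$\bar\rho_t$ and $\kappa^\lambda_{W_t}$ put mass at least $1-m/B$ on
$\tau(t)$, so the mismatch is at most $2mT/B$. The choice
$B=(m^2T/n)^{1/3}$ gives the third term of $F$. If this $B$ is smaller
than $1$ or larger than $M$, that term is not the minimum. Finally, recall
that $\Phi\leq3T$.

For the lower bounds, fix $\lambda$ and put
$\delta_t=\|\bar\rho_t-\kappa^\lambda_{W_t}\|$ and $D=\sum_t\delta_t$. We
may assume $D\leq T/2$. An interval $(u-l,u]\subseteq[2,T]$ with $l\leq m$
contains a restart with probability at most $l/M+\delta_u/2$. Let
$B=\lfloor\frac18\min\{M,mT/D\}\rfloor$. Splitting $(t-B,t]$ into
$\lceil B/m\rceil$ such intervals gives
\[
 \sum_t\P(t-\sigma_t<B)\leq B+\frac{TB}M+\Big(\frac Bm+1\Big)\frac D2
 \leq\frac T2 .
\]
Hence, for each $L$,
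\[
 V(\lambda,L)+nL\geq\frac T2\min\Big\{1,\frac{B+1}L\Big\}+nL
 \gtrsim\min\Big\{T,\sqrt{nMT},T\sqrt{\frac{nm}D}\Big\}.
\]
Since $D+T\sqrt{nm/D}\geq(nmT^2)^{1/3}$, we get $\Phi\gtrsim F$.

In the sliding case, let $k=\lfloor\min\{m,M\}/2\rfloor$ and $t>2k$. We
have $Q^\lambda(t-2k,t)=Q^\lambda(t-2k,t-k)\,Q^\lambda(t-k,t)$. The
corresponding values for $\rho$ are $1-2k/M$ on the left and $(1-k/M)^2$
on the right. Thus $(k/M)^2\leq\delta_t+\delta_{t-k}/2$. Summing over $t$
gives $D\gtrsim T\min\{1,m^2/M^2\}$.
\end{Proof}

For policy regret and $m\geq1$, the same calculation gives
$\Phi\asymp\min\{T,(nmT^2)^{1/3}\}$, in agreement with
\cite{Arora:12,Dekel:14}.

We now return to universal learning. Let $\omega$ and $\tau$ be defined
for all times, and assume $A_T=\alpha_{1:T}\to\infty$. Let $R^i_T$ be the
regret up to time $T$. Let $\Phi_T$ and $R^*_T$ refer to horizon $T$ and
$n=2$.

\begin{theorem}\label{th:universal} {\upshape[Universal learning]}
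The following are equivalent.
\begin{enumerate}
\item[$(i)$] For two experts, some master has
 $\limsup_TR^i_T/A_T\leq0$ for $i=1,2$ against every $\tau$-adversary.
\item[$(ii)$] $\Phi_T=o(A_T)$.
\item[$(iii)$] For every countable class of experts, some master has
 $\limsup_TR^i_T/A_T\leq0$ for every expert $i$ and every environment in
 which $i$ recovers.
\end{enumerate}
\end{theorem}

\begin{Proof}
Clearly $(iii)$ implies $(i)$.

Assume $(ii)$. Play arbitrarily while $A_t<1$. Stage $k\geq0$ consists of
the times with $2^k\leq A_t<2^{k+1}$. For a nonempty stage $[t_k,T_k]$,
put $\phi_k=\Phi_{T_k}+1=o(2^k)$. Choose $\lambda$ and $L$ for horizon
$T_k$ with $D+V+2L\leq\phi_k$. Start \FoR\ afresh at $t_k$ on the first
$n_k=\lceil\sqrt{2^k/\phi_k}\,\rceil$ experts, with $\lambda_{t_k}$
changed to $1$. This change replaces $\sigma_t$ by $\max\{\sigma_t,t_k\}$
for $t\geq t_k$. It does not increase $V$, and it increases $D$ by at most
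\[
 2\sum_{t=t_k}^{T_k}\alpha_t\P(\sigma_t<t_k)\leq2(L+V),
\]
since the steps with $\alpha_{t_k:t}\leq L$ have total mass at most $L$.
By Lemma \ref{lem:upper}, every initial part of the stage contributes at
most $O(n_k\phi_k)=o(2^k)$ to the regret to each recovering expert
$i\leq n_k$. As $n_k\to\infty$, each expert is missing from only finitely
many stages. Summing over the stages with $2^k\leq A_T$ proves $(iii)$.

Finally, suppose that $(ii)$ fails. By Theorem \ref{th:main}, there is
$\varepsilon>0$ with $R^*_T>\varepsilon A_T$ for infinitely many $T$. Fix
a master, and suppose that $f_1,\ldots,f_{T'}$ have been defined. Choose
such a $T>T'$ with $A_T\geq4A_{T'}/\varepsilon$. Modify the master so
that, up to time $T'$, it ignores the true losses and uses those given by
$f_1,\ldots,f_{T'}$. Some $\tau$-adversary $f'$ gives the modified master
regret above $\varepsilon A_T$ at time $T$. Put $f_t=f'_t$ for
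$T'<t\leq T$. The actions of the original master against $f$ have the same
law as those of the modified master against $f'$. Its regret is therefore
at least $\varepsilon A_T-2A_{T'}\geq\varepsilon A_T/2$. Iterating gives
one adversary for which this happens infinitely often, so $(i)$ fails.
\end{Proof}

In particular, we may take the class of all time-limited programs from
\cite{Poland:05}. Whenever a notion of regret can be made sublinear for
two constant experts, it can be made sublinear for this universal class.

For policy regret, the criterion reduces to $t-\tau(t)=o(t)$. Sufficiency
follows from the rate above with $m=1+\max_{t\leq T}(t-\tau(t))$. For
necessity, let the action at time $\tau(T)$ decide all losses from then
until $T$, which gives $R^*_T\geq(T-\tau(T))/2$. The heaven-hell variant
of \cite{Poland:05}, in which recovery at time $t$ takes $t$ steps, has a
recovery time just outside this range.

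\section{Discussion}\label{sec:discussion}

\noindent\textbf{The two sources of regret.} Formula (\ref{eq:phi})
separates ignorance of the environment from a conflict within the
criterion itself. The first is reflected in $V+nL$ and grows with the
number of experts. The second is $\min_\lambda D(\lambda)$. Up to a
constant, it is already fully present with two experts and a known
deterministic environment. Neither richer feedback nor more computation
can remove it.

\medskip\noindent\textbf{Tightness.} The constants in the lower bound are
large, and we have not tried to reduce them. The logarithm in Theorem
\ref{th:main} comes only from the random walk, and the bounds of
\cite{Dekel:14} for switching costs have a logarithmic gap for the same
reason. We do not claim that it can be removed. The lower bound concerns
$n$ experts with distinct actions. Classes with much overlap between
experts may be easier.

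\medskip\noindent\textbf{What is not covered.} Our guarantees hold in
expectation, and the lookahead and the memory bound are fixed and known.
Theorem \ref{th:main} treats all experts alike. It thus gives bounds that
are simultaneously tight in time and prior weight, as asked for in
\cite{Poland:05}, only for the uniform prior. It would be interesting to
extend (\ref{eq:phi}) to non-uniform priors, and to weights that depend on
the observed history.

\end{document}
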